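\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newcommand{\Bound}{\textsc{Bound}}
\newcommand{\out}{\mathit{out}}

\begin{document}

\title{The Price of $k$-Consistency for Soft Constraints\\
over Divisible Residuated Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local consistency algorithms bound the optimum of a soft constraint problem by
repeatedly rewriting a subproblem on at most $k$ variables into an equivalent
one. We ask how the effort needed to reach a given bound grows with $k$, over a
fixed divisible residuated lattice (DRL) whose monoid is finitely generated.
Over idempotent DRLs, time $n^{O(k)}$ suffices on inputs of size $n$.

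We prove three results, the first two for every sufficiently large fixed $k$.
$(i)$~If the DRL is infinite, as for integer weights, the worst case takes
$2^{2^{n^{\Theta(k)}}}$ rewritings, and deciding whether a bound is reachable
takes space $2^{n^{\Theta(k)}}$. With $k$ in the input, the problem is
2EXPSPACE-complete. The lower bounds hold for binary crisp constraints and a
single unary soft entry.
$(ii)$~If the DRL is finite and not idempotent, both quantities drop by one
exponential, and with $k$ in the input the problem is EXPSPACE-complete. Here
the lower bounds use one soft entry of arity $k-1$, and inputs list only their
nontrivial entries.
$(iii)$~For integer weights, doubling $k$ saves an exponential: every bound
reachable by rewritings on $k$ variables is reachable by $2^{n^{O(k)}}$
rewritings on $2k$ variables.
\end{abstract}

\section{Introduction}

In a soft constraint satisfaction problem (CSP), constraints take values in an
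ordered monoid, and the value of an assignment is the product of the values it
receives. Enforcing algorithms shift these values between constraints without
changing the value of any assignment. What accumulates on the constraint with
empty scope bounds the optimum, and is used to prune a search. In its general
form \cite[Definition~3.4]{CS04}, one step replaces the subproblem on a set of
variables by an equivalent one. We call it a \emph{$k$-step} if the set has at
most $k$ elements.

Bova \cite{B08} proposed divisible residuated lattices (DRLs) as a common
setting for such algorithms, covering both the idempotent and the fair
valuation structures. He noted that without idempotency a problem has many
closures, and left the complexity of finding an optimal one for further study.
For arc consistency, this is NP-hard with integer costs \cite{CS04}, and it
becomes a linear program once rational and simultaneous shifts are allowed
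\cite{CGS07}. Operations of higher order are studied in \cite{C05}. The
dependence on $k$ is well understood for crisp constraints, where the closure
is computed in time $n^{O(k)}$. Kolaitis and Panttaja \cite{KP03} proved that
testing it for emptiness is EXPTIME-complete when $k$ is in the input, and
Berkholz \cite{B13} proved that time $n^{\Omega(k)}$ is necessary for fixed~$k$.

In this paper we ask what each further unit of $k$ costs when the DRL is not
idempotent. We answer for all DRLs with a finitely generated monoid
(Proposition~\ref{prop:upper} and Theorem~\ref{th:main}). The table gives the
worst-case number of $k$-steps needed to reach a reachable bound, and the
complexity of deciding reachability.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l|l}
DRL & steps & large fixed $k$ & $k$ in the input\\ \hline
idempotent (known) & $n^{O(k)}$ & time $n^{\Theta(k)}$ & EXPTIME\\
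finite, not idempotent & $2^{n^{\Theta(k)}}$ & space $n^{\Theta(k)}$ & EXPSPACE\\
infinite & $2^{2^{n^{\Theta(k)}}}$ & space $2^{n^{\Theta(k)}}$ & 2EXPSPACE
\end{tabular}
\end{center}
The last column states completeness. The lower bounds are unconditional and
hold for infinitely many $n$. They use binary crisp constraints and one soft
entry, of arity $k-1$ in the second row and of arity one in the third. Thus, for
a binary weighted CSP, finding the best bound that $k$-steps can prove is much
harder than finding the optimum by exhaustive search. Our second result
explains part of this gap: for integer weights, the top exponential disappears
if $2k$-steps may be used to match a bound obtained by $k$-steps
(Theorem~\ref{th:double}).

Shifting values is rewriting in a commutative monoid, and the source of
hardness is the theorem of Mayr and Meyer \cite{MM82}; compare the encoding of
linear systems by local marginals in \cite{PW15}. The difficulty is to make a
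binary CSP of size $n$ hold $n^{\Omega(k)}$ counters, while arbitrary $k$-steps,
which may create new constraints, gain nothing by leaving the simulation. From
the pebble games of \cite{KP03,B13} we borrow the transport of $k-1$ values with
one spare variable, the idea of critical positions, and a pigeonhole gadget
used in two copies. In place of a winning strategy we build an additive weight
on tuples, which keeps track of multiplicities.

Two questions remain open: whether the second row holds for constraints of
bounded arity, and whether $2k$ can be lowered in Theorem~\ref{th:double}.

\subsubsection*{Outline}
Section~\ref{sect:csp} defines steps and the decision problem.
Section~\ref{sect:drl} collects the algebra and the upper bounds.
Section~\ref{sect:net} compresses counter systems into networks, and
Section~\ref{sect:lower} turns networks into CSPs and proves the lower bounds.
Section~\ref{sect:double} treats $2k$-steps.

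\section{Soft Constraint Satisfaction Problems}\label{sect:csp}

In this section, we define $k$-steps and reduce them to elementary moves.

A \emph{valuation structure} $\mathbf{A}$ is a poset with bounds $\bot,\top$,
carrying a monotone commutative monoid operation $\odot$ with identity $\top$.
A \emph{CSP} over $\mathbf{A}$ has finitely many variables $y$, with finite
nonempty domains $D_y$. A \emph{tuple} $p$ assigns values to a set of variables,
its \emph{scope}, whose size is $|p|$. We write $l(Y)$ for the set of tuples
with scope $Y$, and $p\cdot d$ for the extension of $p$ by a value $d$ of a
further variable. The constraints are collected in one map $C$ from tuples to
$A$, whose values are the \emph{entries}. A total assignment $f$ has value
$\bigodot_{p\subseteq f}C(p)$, which is at most $C(\emptyset)$.

A CSP is given by listing its variables, its domains, and its entries other
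than $\top$. Its \emph{arity} is the largest size of a listed tuple. For bounded
arity, this is polynomially equivalent to giving full tables.

\begin{definition}[Step]
A \emph{$k$-step} chooses a set $Y$ of at most $k$ variables, and changes
entries whose scope is contained in $Y$ in such a way that
$\bigodot_{p\subseteq f}C(p)$ is preserved for every $f\in l(Y)$.
\end{definition}

For instance, the procedure \textsc{Project} of \cite{B08} performs a $k$-step
whenever the elements it selects are upper bounds of their rows, as they always
are on a chain.

\begin{description}
\item[Problem:] $\Bound(\mathbf{A})$
\item[Input:] An integer $k$ in unary, a CSP of arity at most $k$, and
$\alpha\in A$.
\item[Question:] Does some sequence of $k$-steps lead to
$C(\emptyset)\leq\alpha$?
\end{description}
If so, we say that $k$-steps \emph{reach} $\alpha$. We write
$\Bound_k(\mathbf{A})$ when $k$ is fixed. Throughout, $n$ is the size of the
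input, and $N\leq n^k$ is the number of tuples with at most $k$ variables.

\begin{definition}[Move]
Let $|p|<k$, let $y$ be a variable outside the scope of $p$, and let $x\in A$.
Given $C_0$, form $C$ by multiplying the entry at $p$ by $x$, and form $C'$ by
multiplying instead all entries at $p\cdot d$, $d\in D_y$, by $x$. Passing from
$C$ to $C'$, or back, is a \emph{move} of \emph{amount} $x$.
\end{definition}

\begin{proposition}\label{prop:moves}
Every move is a $k$-step, and every $k$-step is a composition of at most $2N$
moves.
\end{proposition}
\begin{proof}
The first claim is clear. For a step on $Y$, visit the tuples with scope
properly contained in $Y$ by increasing size, and move the whole entry of each
to its extensions by a variable of $Y$. These entries become $\top$, and the
entry at $f\in l(Y)$ becomes $\bigodot_{p\subseteq f}C(p)$. So the CSPs before
and after the step are moved to the same CSP.
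\end{proof}

\section{Divisible Residuated Lattices}\label{sect:drl}

In this section, we find an element that counts in each nonidempotent DRL under
consideration, and we prove the upper bounds.

\begin{definition}[Discrete DRL]
A \emph{DRL} is a bounded lattice with a commutative monoid operation $\odot$,
with identity $\top$, and an operation $\to$, such that $x\odot z\leq y$ if and
only if $z\leq x\to y$, and $x\wedge y=x\odot(x\to y)$. We call it
\emph{discrete} if $\bot\neq\top$ and its monoid is finitely generated.
\end{definition}

In a DRL, $\odot$ distributes over $\vee$, and $x\leq y$ if and only if
$x=y\odot z$ for some $z$. Every nontrivial finite DRL is discrete. So is the
chain $\mathbf{W}$ of \emph{integer weights}, which is
$\mathbb{N}\cup\{\infty\}$ with addition and the reversed order. Elements of a
discrete DRL are written as products of fixed generators, with binary exponents.

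\begin{proposition}[Counting]\label{prop:count}
Let $\mathbf{A}$ be discrete and not idempotent. There are $a\in A$ and a monoid
homomorphism $\nu$ on $A$ with $\nu(a)=1$. Its target is
$(\mathbb{N}\cup\{\infty\},+)$ if $A$ is infinite, and $\{0,1,2\}$ with addition
truncated at $2$ if $A$ is finite.
\end{proposition}
\begin{proof}
Call $x$ \emph{bad} if its powers are pairwise distinct (infinite case), or if
$x^2\neq x$ (finite case). Bad elements exist. The other elements are closed
under products, and each has an idempotent power. By Dickson's lemma, $A$ has no
infinite ascending chain. It has finitely many idempotents, since an idempotent
is determined by the generators above it.

Let $e$ be minimal among the idempotents lying above a bad element, and let $a$
be a maximal bad element below $e$. Note that $e\odot y=y$ for $y\leq e$.
Suppose that $a<x<e$. Then $a=x\odot y$ with $a\leq y\leq e$. As $x$ is not bad,
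$y$ is bad, so $y=a$. Hence $a$ lies below the idempotent power of $x$, against
the choice of $e$. So nothing lies strictly between $a$ and $e$.

In the finite case, let $\nu(y)$ be $0$, $1$ or $2$ according as $e\odot y$ is
$e$, is $a$, or is neither. This is a homomorphism, because a product of
elements below $e$ lies in $\{a,e\}$ only if both factors do, and $a^2<a$.

In the infinite case, put $a^0=e$. We show by induction on $i$ that
$a^i\leq y\leq e$ makes $y$ a power of $a$. Let $i\geq1$. If $y\vee a=e$, then
$e=(y\vee a)^i\leq y\vee a^i=y$. Otherwise $y\leq a$, so $y=a\odot y'$ with
$y'=e\odot(a\to y)$, and $a^{i-1}\leq y'\leq e$. It follows that we may put
$\nu(y)=i$ if $e\odot y=a^i$, and $\nu(y)=\infty$ if there is no such $i$.
\end{proof}

\begin{fact}[Coverability]\label{fact:cover}
Given a finite presentation of a commutative monoid and words $v,w$, of total
size $\sigma$, one can decide in space $2^{\sigma^{O(1)}}$ whether $v$ rewrites
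to a word containing $w$. If it does, $2^{2^{\sigma^{O(1)}}}$ rewritings suffice
\cite{R78}. The problem is EXPSPACE-hard under logarithmic space reductions,
even for words written in unary \cite{MM82,KM00}.
\end{fact}

\begin{proposition}[Upper Bounds]\label{prop:upper}
Let $\mathbf{A}$ be discrete.
\begin{enumerate}
\item[$(i)$] If $\mathbf{A}$ is idempotent, $\Bound(\mathbf{A})$ is decidable in
time $n^{O(k)}$, and positive inputs need $n^{O(k)}$ steps.
\item[$(ii)$] If $\mathbf{A}$ is finite, space $n^{O(k)}$ and $2^{n^{O(k)}}$
steps suffice.
\item[$(iii)$] In every case, space $2^{n^{O(k)}}$ and $2^{2^{n^{O(k)}}}$ steps
suffice.
\end{enumerate}
\end{proposition}
\begin{proof}
$(i)$ Here $A$ is finite and $\odot=\wedge$. For $|Y|\leq k$ and $p$ with scope
in $Y$, lowering $C(p)$ to
\[
C_Y(p)=\bigvee_{p\subseteq f\in l(Y)}\ \bigwedge_{q\subseteq f}C(q)
\]
is a $k$-step. At most $|A|N$ of these lead to a fixed point $C^*$. If
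$C\geq C^*$ pointwise and a step on $Y$ turns $C$ into $C'$, then
$C'(p)\geq C'_Y(p)=C_Y(p)\geq C^*_Y(p)=C^*(p)$. So every reachable CSP lies above
$C^*$.

$(ii)$ There are $|A|^N$ maps $C$. Apply Savitch's theorem.

$(iii)$ The monoid of $\mathbf{A}$ is finitely presented \cite{R65}. Take a copy
of its presentation for each of the $N$ tuples, and add a relation for each move
whose amount is a generator. By divisibility, $\alpha$ is reached exactly when
the word of the input rewrites to one containing the copy of $\alpha$ at
$\emptyset$. Apply Fact~\ref{fact:cover}.
\end{proof}

On crisp inputs, $C^*$ is the usual strong $k$-consistency closure. So the
lower bounds of \cite{KP03,B13} complete the first row of the table.

\section{Counter Systems and Networks}\label{sect:net}

In this section, we describe very large counter systems by small graphs.

\begin{definition}[Counter System]
A \emph{counter system} has finitely many \emph{states} and \emph{counters},
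together called \emph{symbols}, two distinct states $s,t$, and \emph{rules}
$q=q'+u$, where $q,q'$ are states and $u$ is a counter. A \emph{configuration}
is a formal sum of one state and any number of counters. Rules are applied in
both directions. A \emph{run} leads from $s$ to a configuration with state $t$.
The system is \emph{safe} if no configuration reachable from $s$ contains a
counter twice.
\end{definition}

\begin{proposition}\label{prop:systems}
From a deterministic one-tape Turing machine $\mathcal{M}$, a word $\xi$, and
$\ell\geq|\xi|$ in unary, one can compute in logarithmic space:
\begin{enumerate}
\item[$(i)$] a counter system that has a run if and only if $\mathcal{M}$ accepts
$\xi$ within $2^\ell$ cells;
\item[$(ii)$] a safe counter system that has a run if and only if $\mathcal{M}$
accepts $\xi$ within $\ell$ cells, every run being at least as long as the
computation.
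\end{enumerate}
\end{proposition}
\begin{proof}
An instance of coverability becomes a counter system as follows. Take a central
state. Add a path from $s$ to it that produces $v$ letter by letter, a path from
it to $t$ that consumes $w$, and for each relation a cycle through it that
consumes one side and then produces the other. The words reachable at the
central state are those equivalent to $v$. With Fact~\ref{fact:cover}, this
gives $(i)$.

For $(ii)$, assume that $\mathcal{M}$ accepts by halting on the first cell in a
designated state. Take a generator for each pair of a cell and a tape symbol,
and for each pair of a cell and a machine state. Each transition at a cell is a
relation between two words of length two. Let $v$ describe the initial
configuration, and let $w$ be the accepting state at the first cell. Words
equivalent to $v$ describe machine configurations, so the system is safe. By
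determinism, a component of the undirected configuration graph that contains a
halting configuration is a tree directed towards it (compare \cite{LP82}). This
gives the remaining claims.
\end{proof}

For sums $L,R$ of symbols with nonnegative rational coefficients, write
$L\approx R$ if they are equal, or are the two sides of a rule, or both have a
positive coefficient at $t$.

\begin{definition}[Network]
A \emph{network} with $m$ \emph{tracks} is a finite directed graph with the
following data. A node $g$ has alphabets $\Sigma_{g,1},\dots,\Sigma_{g,m}$ of
\emph{letters}. An edge $e:g\to g'$ has partial maps $e_i$ from $\Sigma_{g,i}$ to
$\Sigma_{g',i}$, which act on words coordinatewise. A \emph{token} is a pair
$(g,w)$ with $w\in\prod_i\Sigma_{g,i}$. The \emph{equations} of $e$ are
\begin{equation}\label{eq:edge}
(g',w')=\sum_{e(w)=w'}(g,w),\qquad w'\text{ in the image of }e.
\end{equation}
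A \emph{labelling} $\lambda$ gives each token a symbol or $0$, so that the two
sides of every equation become related by $\approx$.
\end{definition}

\begin{lemma}[Compression]\label{lem:net}
There is an absolute integer $\gamma\geq2$ with the following property. Fix
$\mathcal{M}$, let $b=|\xi|$ be large, and let $j\geq1$ and $m\geq\gamma j$. For
either system of Proposition~\ref{prop:systems} with $\ell=b^j$, there is a
labelled network with $m$ tracks such that:
\begin{enumerate}
\item[$(i)$] its underlying undirected graph is simple, of degree at most three,
and $e_i$ is injective for every edge $e$ and every $i>1$;
\item[$(ii)$] a node $\out$ of degree one has a token $\hat u$ of label $u$ for
each symbol $u$;
\item[$(iii)$] for each rule $q=q'+u$, the equations imply
$\hat q=\hat q'+\hat u$.
\end{enumerate}
The network and the tokens $\hat s,\hat t$ are computable in time $(bm)^\gamma$.
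\end{lemma}
\begin{proof}
Name the symbols by strings of $O(j\log b)$ bits, with fixed names for $s$ and
$t$. By recomputing bits of the reduction on demand, a machine with read-only
access to $\xi$ and $j$ recognizes the rules in space $O(j\log b)$. Give it $m$
cells of $\lceil\log_2 b\rceil$ bits each, and put the read-only data and all
head positions into its control. We obtain a deterministic machine with
$(bm)^{O(1)}$ control states, among them $r_0,r_1,r_2$ and a halting state
$\out$, which behaves as follows. Suppose it starts in $r_i$ on a tape that
spells $u_0u_1u_2$, padded with zeros, where $u_0=u_1+u_2$ is a rule. Then it
halts in $\out$ with $u_i$, padded with zeros, on the tape. We call this final
configuration $\hat u_i$. Started in $r_i$ on any other tape, it never reaches
$\out$.

Take the control states as nodes and the cells as tracks. A transition that
rewrites $d$ to $d'$ in cell $i$ is an edge with $e_i=\{d\mapsto d'\}$ and
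identities on the other tracks. Its equations identify configurations with their
successors. Label a configuration by $u$ if its computation ends in $\hat u$,
and by $0$ if there is no such $u$.

Add a node $r$ whose tokens are tapes with a tag $1$ or $2$ on the first letter.
For $i=0,1,2$, add an edge $r\to r_i$ that erases the tag; for $i=1,2$ it is
defined only on tag $i$. These edges give $(r_0,w)=(r_1,w)+(r_2,w)$, which proves
$(iii)$. Give the tape $w$ with tag $i$ the label of $(r_i,w)$. The equations of
$r\to r_0$ then become rules or $0=0+0$, and all others become equalities.

Finally, replace each node by a path of copies joined by identity edges. Attach
the ends of the old edges to distinct, nonadjacent copies, and use a spare copy
at the end of its path as $\out$. Copies inherit labels.
\end{proof}

\section{Lower Bounds for $k$-Steps on Soft CSPs}\label{sect:lower}

In this section, we turn the network of Lemma~\ref{lem:net} into a CSP whose
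bound can be improved exactly when the counter system has a run. Let $k=m+1$,
and let $a,\nu$ be as in Proposition~\ref{prop:count}.

We first attach two \emph{ports}, through which the token $\hat t$ will reach
the empty tuple. Add nodes $o,o_0,o_1$ with one-letter alphabets, except that
the first alphabet of $o$ is $\{0,1\}$. Add nodes $c_0,c_1$, all of whose
alphabets are the set $\{1,\dots,m\}$ of \emph{colours}. Add an edge $o\to\out$
sending both tokens of $o$ to $\hat t$. For $\zeta=0,1$, add an edge
$o\to o_\zeta$ defined only on the first letter $\zeta$, and a \emph{port edge}
$c_\zeta\to o_\zeta$ with total constant maps. Label all new tokens by $t$. This
is still a labelling. Property $(i)$ of Lemma~\ref{lem:net} persists, except for
injectivity on port edges.

The variables of the CSP are $z$, with domain $\{0,1\}$, and $x_{g,i}$ for each
node $g$ and track $i$. Put $B_g=\{x_{g,1},\dots,x_{g,m}\}$. The \emph{windows}
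of an edge $e:g\to g'$ are
\[
W_{e,i}=\{x_{g',1},\dots,x_{g',i},x_{g,i+1},\dots,x_{g,m}\},\qquad 0\leq i\leq m.
\]
The \emph{$e$-guard} of $x_{g',i}$ is $W_{e,i-1}$, and that of $x_{g,i}$ is
$W_{e,i}$.

The domain of $x_{g,i}$ consists of the letters in $\Sigma_{g,i}$ and of
\emph{blanks}. A blank chooses, for each edge $e$ incident with $g$, an
\emph{excuse}, which is a variable in the $e$-guard. As an exception, the excuse
of $x_{o_\zeta,1}$ for the port edge is a colour. So there are at most $m^3$
blanks. We identify a token $(g,w)$ with the tuple that gives $B_g$ the letters
of $w$. For $e:g\to g'$, the \emph{$e$-live} values of $x_{g,i}$ are the letters
in the domain of $e_i$, and those of $x_{g',i}$ are the letters in its image.

The following pairs are \emph{forbidden}, that is, have entry $\bot$:
\begin{enumerate}
\item[(F1)] for $e:g\to g'$, letters $d$ at $x_{g,i}$ and $d'$ at $x_{g',i}$, at
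least one of them $e$-live, unless $e_i(d)=d'$;
\item[(F2)] a blank whose excuse for $e$ is the variable $y$, with an $e$-live
value of $y$;
\item[(F3)] two variables of $K_\zeta=B_{c_\zeta}\cup\{x_{o_\zeta,1}\}$ that
carry the same colour, as a letter or as an excuse;
\item[(F4)] $z=\zeta$, with a blank in $B_{c_\zeta}$.
\end{enumerate}
The entry at $\hat s$ is $a$, and all other entries are $\top$. Call this CSP
$\mathbf{P}$. A tuple is \emph{consistent} if it contains no forbidden pair.

An \emph{$e$-tuple} is a consistent tuple of $e$-live values whose scope is a
window of $e$. It \emph{forces} $y$ if this window is the $e$-guard of $y$. A
\emph{bridge} is a consistent tuple of $e$-live values with scope
$W_{e,i-1}\cup W_{e,i}$. Its \emph{tail} and \emph{head} are its restrictions to
$W_{e,i-1}$ and $W_{e,i}$. Since the graph is simple, a bridge determines its
edge.

\begin{lemma}[Forcing]\label{lem:force}
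Let $e:g\to g'$, and let the $e$-tuple $p$ force $y$. Then $p$ has consistent
extensions to $y$, and all of them are bridges. If $y=x_{g',i}$, there is
exactly one. If $y=x_{g,i}$, they are given by the $e_i$-preimages of the letter
at $x_{g',i}$; for a port edge, by the $i$ colours missing from $p$.
\end{lemma}
\begin{proof}
A blank at $y$ has no admissible excuse for $e$. Indeed, all variables of the
guard are live, and if the excuse is a colour, the $m$ letters of $p$ use up all
colours by (F3). A letter at $y$ is restricted only by (F1), against the live
letter of $p$ on the same track, and by (F3).
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
If the counter system has a run, then $k$-steps reach $a$ from $\mathbf{P}$.
\end{lemma}
\begin{proof}
Consider the commutative monoid generated by the tuples with at most $k$
variables, subject to $p=\sum_{d\in D_y}p\cdot d$ for $|p|<k$, and to $p=0$ for
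inconsistent $p$. Represent a multiset $\mu$ of tuples by the CSP with entry
$\bot$ at inconsistent tuples and $a^{\mu(p)}$ at every other $p$. Applying a
relation is then a move of amount $a$, or no change. Since $\bot\odot\bot=\bot$,
moves lead from $\mathbf{P}$ to the CSP representing $\hat s$. So it suffices to
show that the empty tuple is a summand of $\hat s$ in this monoid.

By Lemma~\ref{lem:force}, each bridge equals its tail, and each $e$-tuple on
$W_{e,i}$, $i\geq1$, equals the sum of the bridges with that head. Descending
from $i=m$ to $i=0$ gives (\ref{eq:edge}). Hence, by Lemma~\ref{lem:net}$(iii)$,
a run makes $\hat t$ a summand of $\hat s$. Moreover, $\hat t$ is the sum of all
tokens at $c_0$ and $c_1$. Split each of these on $z$. By (F4), the tokens at
$c_\zeta$ extended by $z=\zeta$ add up to the unary tuple $z=\zeta$. The two
unary tuples add up to the empty tuple.
\end{proof}

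For the converse we give every tuple a weight. Call the consistent tokens and
the $e$-tuples \emph{critical}. A critical tuple has exactly one variable on
each track, and only letters as values. Give an $e$-tuple on $W_{e,i}$,
$i\geq1$, the label of the token obtained by applying $e_{i+1},\dots,e_m$ to its
last letters. If $p$ forces $y$, then
\begin{equation}\label{eq:forced}
\lambda(p)\approx\sum_{p'}\lambda(\text{tail of }p'),
\end{equation}
where $p'$ ranges over the consistent extensions of $p$ to $y$. Indeed, if
$y=x_{g',i}$, the only tail is $p$. Let $y=x_{g,i}$. On a port edge all labels
are $t$. On another edge, for $i>1$ there is one tail, with the label of $p$,
and for $i=1$ we get the labels of an equation (\ref{eq:edge}).

For $\zeta=0,1$, call a consistent tuple \emph{$\zeta$-tame} if, as far as it
assigns these variables:
\begin{itemize}
\item $z=\zeta$, the values in $B_{c_\zeta}$ are letters, and those in
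$B_{o_\zeta}$ are blanks;
\item for $i>1$, the excuse of $x_{o_\zeta,i}$ for the port edge is
$x_{o_\zeta,1}$.
\end{itemize}
A tuple is \emph{tame} if it is $0$-tame or $1$-tame. Subtuples of tame tuples
are tame. A consistent tuple that avoids $z$, $B_{c_\zeta}$ and $B_{o_\zeta}$ is
$\zeta$-tame. In particular, critical tuples and bridges are tame.

\begin{lemma}[Extension]\label{lem:ext}
Let $p$ be tame, $|p|\leq m$, and let $y$ be a variable outside its scope that
it does not force. Then $p$ has a tame extension $p^y$ to $y$ whose only new
critical subtuples, if any, are tokens at $c_0$ or $c_1$.
\end{lemma}
\begin{proof}
Choose $\zeta$ such that $p$ is $\zeta$-tame and the scope of $p$ together with
$y$ is not $K_\zeta$. This is possible because a consistent tuple inside
$K_\zeta$ is $(1-\zeta)$-tame. If $y=z$, give it the value $\zeta$.

If $y\in B_{c_\zeta}$, then $p$ assigns at most $m-1$ variables of $K_\zeta$, so
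we can give $y$ a colour unused there. By tameness, $p$ has no letter in
$B_{o_\zeta}$ and no blank with excuse $y$. So the extension is $\zeta$-tame,
and a critical subtuple containing $y$ must be a token at $c_\zeta$.

Otherwise give $y$ a blank, which creates no critical subtuple. As $p$ does not
force $y$, each $e$-guard of $y$ contains a variable without an $e$-live value
in $p$. Take it as the excuse, choosing $x_{o_\zeta,1}$ where tameness requires
it. If the excuse must be a colour, an unused one exists for the same reason.
Finally, (F4) is respected, since $y\notin B_{c_\zeta}$ and $z$, if assigned,
is~$\zeta$.
\end{proof}

Fix these extensions. A critical $p$ with $\lambda(p)\neq t$ avoids $B_{c_0}$
and $B_{c_1}$. As $m\geq2$, it is then the only critical subtuple of $p^y$. So
the following clauses define a weight $h$ on tuples with at most $k$ variables
without conflict:
\begin{enumerate}
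\item[(H1)] $h(p)=t$ if $p$ is tame and has no critical subtuple with a label
other than~$t$;
\item[(H2)] if $p$ is critical and $\lambda(p)\neq t$, then $p$ and all the
extensions $p^y$ have weight $\lambda(p)$;
\item[(H3)] the weight of a bridge is the label of its tail;
\item[(H4)] all other tuples have weight $0$.
\end{enumerate}
Thus $h(\emptyset)=t$ and $h(\hat s)=s$, and tuples that are not tame have
weight $0$.

\begin{lemma}[Additivity]\label{lem:add}
If $|p|\leq m$ and $y$ is outside the scope of $p$, then
$h(p)\approx\sum_{d\in D_y}h(p\cdot d)$.
\end{lemma}
\begin{proof}
If $p$ is not tame, both sides are $0$. If $p$ forces $y$, this is
(\ref{eq:forced}). Suppose that $p$ is tame and does not force $y$. If (H1)
applies to $p$, it applies to $p^y$, so both sides contain $t$. Otherwise $p$ is
critical with $\lambda(p)\neq t$, and no $p\cdot d$ falls under (H1). None is a
bridge, since $p$ would be its head or tail and would force $y$. Only $p^y$
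falls under (H2), so both sides are $\lambda(p)$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
Assume that $\mathbf{A}$ is infinite or that the counter system is safe. If
$\tau$ moves lead from $\mathbf{P}$ to $C(\emptyset)\leq a$, then the system has
a run of length at most $\tau$.
\end{lemma}
\begin{proof}
Put
\[
\Phi(C)=\sum_{p}\nu(C(p))\,h(p),
\]
where $0\cdot\infty=0$, and coefficients are truncated at $2$ if $\mathbf{A}$ is
finite. Initially $\Phi=s$. At the end $\nu(C(\emptyset))\geq1$ by divisibility,
so $\Phi$ contains $t$.

Suppose that, before some move, $\Phi$ is a configuration reachable from $s$
whose state is not $t$. Let the move have amount $x$. By Lemma~\ref{lem:add}, it
changes $\Phi(C_0)+\nu(x)L$ into $\Phi(C_0)+\nu(x)R$, where $L\approx R$. If
$\nu(x)=0$ or $L=R$, nothing changes. Otherwise $L$ does not contain $t$, so $L$
and $R$ are the sides of a rule. Then $L$ contains a state, and since $\Phi$
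contains just one, $\nu(x)=1$. So the move applies this rule once. In the finite
case, safety ensures that no truncation occurs. Hence $\Phi$ follows a run, by
at most one rule per move, until it first contains $t$.
\end{proof}

It remains to replace the entry at $\hat s$ by a unary one. The obstacle is that
all unary tame tuples have weight $t$. We get round it with fractional weights,
taken from the standard Sherali--Adams solution of the pigeonhole principle
\cite{DMR09}.

\begin{lemma}[Unary Source]\label{lem:source}
If $\mathbf{A}$ is infinite, $\mathbf{P}$ can be modified in polynomial time so
that its only entries other than $\top$ are forbidden pairs and one unary entry
$a$, while Lemmas~\ref{lem:complete} and~\ref{lem:sound} still hold.
\end{lemma}
\begin{proof}
Add a third port edge $c_2\to o_2$, and an edge sending the token of $o_2$ to
$\hat s$, with blanks and (F1)--(F3) as before. Add a variable $z'$ with domain
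$\{*\}\cup B_{c_2}$. Forbid $z'=*$ with any blank in $B_{c_2}$, and forbid
$z'=y$ with any letter at $y$. Put the entry $a$ on the tuple $z'=*$ instead of
$\hat s$. In the monoid of Lemma~\ref{lem:complete}, this tuple equals the sum
of the tokens at $c_2$, which is $\hat s$. So completeness holds.

Label the $e$-tuples on the window $W_{e,i}$ of the new port edge by
$(i!/m!)\,s$, for $0\leq i\leq m$. By Lemma~\ref{lem:force}, (\ref{eq:forced})
holds with equality on both new edges. Add the requirement $z'\neq*$ to
tameness, and say that the consistent tokens at $c_2$ force $z'$.
Lemma~\ref{lem:ext} still holds: the new variables $x_{g,i}$ receive blanks, and
$z'$ receives a variable of $B_{c_2}$ that has no letter. Define $h$ by
(H1)--(H4) on tuples not containing $z'=*$.

For the other tuples, we first choose \emph{admitted} values. For $z$, admit
$0$. In $B_{c_0}\cup B_{c_2}$, admit all letters. For every other $x_{g,i}$,
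admit one blank, with excuse $x_{o_\zeta,1}$ for the port edge if $g=o_\zeta$
and $i>1$. At $x_{o_0,1}$ and $x_{o_2,1}$, let the colour of this blank vary.
Thus each variable of $K_0\cup K_2$ has one admitted value per colour, and the
other variables, apart from $z'$, have one admitted value. A tuple of admitted
values can violate only (F3), inside $K_0$ or $K_2$. Let $p$ avoid $z'$, with
$|p|\leq m$. If $p$ is a consistent tuple of admitted values, with $i_0$
variables in $K_0$ and $i_2$ in $K_2$, put
\[
\pi(p)=\frac{(m-i_0)!}{m!}\cdot\frac{(m-i_2)!}{m!},
\]
and otherwise put $\pi(p)=0$. Counting unused colours gives
$\pi(p)=\sum_d\pi(p\cdot d)$ for $|p|<m$ and $y\neq z'$. Give the extension of
$p$ by $z'=*$ the weight $\pi(p)\,s$.

We check Lemma~\ref{lem:add}. For tuples containing $z'=*$, it holds with
equality. For the others, only the case $y=z'$ is new, and there the right side
gains the term $\pi(p)\,s$. If $\pi(p)=0$, then $p$ does not force $z'$, and the
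old proof applies. If $\pi(p)>0$, then $p$ is $0$-tame and has letters only in
$B_{c_0}\cup B_{c_2}$. So either $p$ is a token at $c_2$, and both sides are
$s/m!$, or (H1) applies to $p$ and $p^{z'}$, and both sides contain $t$.

Forbidden pairs still have weight $0$, and $z'=*$ has weight $s$. So the proof
of Lemma~\ref{lem:sound} applies unchanged. It uses that $\nu(x)$ is an integer
or $\infty$, but not that the weights are integral.
\end{proof}

\begin{theorem}\label{th:main}
There are absolute constants $\varepsilon>0$ and $k_0$ such that the following
holds for every discrete DRL $\mathbf{A}$ that is not idempotent.
\begin{enumerate}
\item[$(i)$] If $\mathbf{A}$ is infinite, $\Bound(\mathbf{A})$ is
2EXPSPACE-complete. For each $k\geq k_0$, $\Bound_k(\mathbf{A})$ is not decidable
in space $2^{n^{\varepsilon k}}$, and infinitely many positive inputs need more
than $2^{2^{n^{\varepsilon k}}}$ steps. The lower bounds hold for CSPs consisting
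of forbidden pairs and one unary entry.
\item[$(ii)$] If $\mathbf{A}$ is finite, $\Bound(\mathbf{A})$ is
EXPSPACE-complete. For each $k\geq k_0$, $\Bound_k(\mathbf{A})$ is not decidable
in space $n^{\varepsilon k}$, and infinitely many positive inputs need more than
$2^{n^{\varepsilon k}}$ steps. The lower bounds hold for CSPs consisting of
forbidden pairs and one entry of arity $k-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the corresponding system of Proposition~\ref{prop:systems}, with $\ell=b^j$
and $k>\gamma j$. After enlarging $\gamma$, the preceding lemmas produce in time
$(bk)^\gamma$ an input, with $\alpha=a$, that is positive exactly when
$\mathcal{M}$ accepts $\xi$ within $2^\ell$ cells in case $(i)$, or $\ell$ cells
in case $(ii)$. Taking $j$ polynomial in $b$ and $k=\gamma j+1$ proves hardness.
Membership is Proposition~\ref{prop:upper}.

Now fix $k$, and put $j=\lfloor(k-1)/\gamma\rfloor$ and
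$\varepsilon=1/(8\gamma^2)$. For $b\geq k$, both $n$ and the construction time
are at most $b^{2\gamma}$. If $k_0$ is large enough, then $b^{2\gamma}$ and
$n^{\varepsilon k}$ are at most $\sqrt{\ell}$. By the space hierarchy theorem,
choose $\mathcal{M}$ working within $2^\ell$ cells whose language is not
decidable in space $o(2^\ell)$; in case $(ii)$, use $\ell$ in place of $2^\ell$.
This proves the space bounds.

In case $(i)$, for infinitely many accepted $\xi$ every run is longer than
$2^{2^{\ell/3}}$. Otherwise we could guess a run, keeping the counters in
binary, in space $\ell^{O(1)}2^{\ell/3}$, and Savitch's theorem would decide the
language in space $o(2^\ell)$. In case $(ii)$, take instead a machine that
counts to $2^\ell$ and accepts, so that runs have length at least $2^\ell$. By
Lemma~\ref{lem:sound} and Proposition~\ref{prop:moves}, the number of steps is
at least the length of a shortest run divided by $2n^k$. For large $b$ this
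exceeds the stated bounds.
\end{proof}

The lower bounds use only $a$ and $\nu$. Those of $(i)$ therefore also hold over
free DRLs and free $BL$-algebras on at least one generator, which map to
$\mathbf{W}$ with a generator sent to $1$. Free algebras are the valuation
structures suggested in \cite{B08}.

\section{Replacing $k$-Steps by $2k$-Steps}\label{sect:double}

In this section, we work over $\mathbf{W}$, written additively, so that reaching
$\alpha$ means giving the empty tuple a cost of at least $\alpha$. Long
sequences of steps are due to very large counters. We show that, with $k$ spare
variables, a tuple of exponential cost can raise its own cost at will. Such a
counter can then be treated as infinite, in the manner of \cite{KM69,R78}.

\begin{theorem}\label{th:double}
Let a CSP over $\mathbf{W}$ have arity at most $k$. If $k$-steps reach $\alpha$,
then a sequence of $2k$-steps of length $2^{n^{O(k)}}$ reaches $\alpha$.
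Moreover, there is an algorithm using space $n^{O(k)}$ that accepts whenever
$k$-steps reach $\alpha$, and accepts only if $2k$-steps do.
\end{theorem}
\begin{proof}
\emph{Infinite costs.} Map finite costs to $\top$ and $\infty$ to $\bot$, and
form the closure $C^*$ of Proposition~\ref{prop:upper}$(i)$. Let $Z$ be the set
of tuples where it is $\bot$. No sequence of $k$-steps creates an infinite cost
outside $Z$. Conversely, $n^{O(k)}$ steps give cost $\infty$ to every tuple with
at most $2k$ variables that contains a member of $Z$. We perform these
$2k$-steps and then omit those entries, since they absorb every move of finite
amount. If $\emptyset\in Z$, we accept. If $\emptyset\notin Z$ and
$\alpha=\infty$, we reject.

Otherwise, let $T$ be the set of tuples outside $Z$ with at most $k$ variables.
It is closed under subtuples. The costs form a vector $\mu_0\in\mathbb{N}^T$ of
sum at most $2^n$. A move of infinite amount affects only $Z$. Any other move is
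a sequence of moves of amount $1$, each of which adds or subtracts a
\emph{split vector} $\sum_d p\cdot d-p$, restricted to $T$. Conversely, such a
change between nonnegative vectors is a move.

\emph{Null tuples.} Let $\Pi$ be the cone of nonnegative vectors orthogonal to
all split vectors. Each $\pi\in\Pi$ satisfies $\pi(p)\leq\pi(\emptyset)$. Call
$r\in T$ \emph{null} if $\pi(r)=0$ for all $\pi\in\Pi$. By Farkas' lemma and the
size bounds for solutions of linear systems \cite{S86}, there is an integer
$H=2^{N^{O(1)}}$ with two properties.
\begin{enumerate}
\item[(a)] If $r$ is not null, some $\pi\in\Pi$ has $\pi(\emptyset)=1$ and
$\pi(r)\geq1/H$.
\item[(b)] If $r$ is null, some signed sum $v$ of at most $H$ split vectors is
nonnegative and has $v(r)\geq1$.
\end{enumerate}

\emph{Pumping.} Let $r$ be null. Starting from cost $NH$ on the empty tuple,
place cost at least $H$ on every tuple of $T$, using at most $kNH$ moves.
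Perform the moves that add up to $v$, and then undo the first moves. The net
effect of these at most $(2kN+1)H$ moves is to add $v$.

Now replace each tuple $p$ by $p\cup r$ if the two agree on their common
variables, and delete it if they do not. The split vector of $p$ on $y$ becomes
zero if $p$ is deleted or $r$ assigns $y$. Otherwise it becomes the split vector
of $p\cup r$ on $y$, where $|p\cup r|<2k$. Members of $Z$ are deleted or become
omitted entries, and nonnegative vectors stay nonnegative. So we obtain
$2k$-steps that need only cost $NH$ on $r$, raise that cost by at least $1$, and
in the end lower no cost. We call this \emph{pumping} $r$.

\emph{Records.} Put $K=NH2^n$. A \emph{record} is a vector in
$\{0,\dots,K,\omega\}^T$. A signed split vector may be added to a record if no
coordinate becomes negative. Coordinates exceeding $K$ turn into $\omega$ and
remain $\omega$. There are $R=(K+2)^N$ records. The algorithm accepts if $\mu_0$
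leads to a record whose coordinate at $\emptyset$ is $\omega$ or at least
$\alpha$. By Savitch's theorem it needs space $n^{O(k)}$, and it clearly accepts
if $k$-steps reach $\alpha$.

Suppose that it accepts, and take an accepting path of length at most $R$. We
show by induction that only null tuples turn into $\omega$. When $r$ does, let
$\mu$ be $\mu_0$ plus the signed split vectors used so far. This vector is
nonnegative except possibly at earlier $\omega$ coordinates, which are null. If
$r$ were not null, the vector $\pi$ of (a) would give
\[
\mu(r)\leq H\langle\pi,\mu\rangle=H\langle\pi,\mu_0\rangle\leq H2^n\leq K,
\]
a contradiction.

Perform the moves of the path. Whenever a tuple turns into $\omega$, its cost
exceeds $NH$, and we pump it $R+\alpha$ times. Each move of the path lowers a
cost by at most $1$, so pumped tuples never run out, and they end with cost at
least $\alpha$. All other costs are at least their recorded values. Hence every
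move is possible, and $\alpha$ is reached after at most
\[
R+N(R+\alpha)(2kN+1)H=2^{n^{O(k)}}
\]
further steps.
\end{proof}

\begin{thebibliography}{DMR09}

\bibitem[B08]{B08}
S.~Bova. $k$-Hyperarc consistency for soft constraints over divisible residuated
lattices. arXiv:0805.3261, 2008.

\bibitem[B13]{B13}
C.~Berkholz. Lower bounds for existential pebble games and $k$-consistency
tests. \emph{Logical Methods in Computer Science}, 9(4), 2013.

\bibitem[C05]{C05}
M.~C. Cooper. High-order consistency in valued constraint satisfaction.
\emph{Constraints}, 10, 2005.

\bibitem[CGS07]{CGS07}
M.~C. Cooper, S.~de Givry, and T.~Schiex. Optimal soft arc consistency. In
\emph{Proc. IJCAI}, 2007.

\bibitem[CS04]{CS04}
M.~C. Cooper and T.~Schiex. Arc consistency for soft constraints.
\emph{Artificial Intelligence}, 154, 2004. Numbering as in arXiv:cs/0111038.

\bibitem[DMR09]{DMR09}
S.~Dantchev, B.~Martin, and M.~Rhodes. Tight rank lower bounds for the
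Sherali--Adams proof system. \emph{Theoretical Computer Science}, 410, 2009.

\bibitem[KM69]{KM69}
R.~M. Karp and R.~E. Miller. Parallel program schemata. \emph{Journal of
Computer and System Sciences}, 3, 1969.

\bibitem[KM00]{KM00}
U.~Koppenhagen and E.~W. Mayr. Optimal algorithms for the coverability, the
subword, the containment, and the equivalence problems for commutative
semigroups. \emph{Information and Computation}, 158, 2000.

\bibitem[KP03]{KP03}
Ph.~G. Kolaitis and J.~Panttaja. On the complexity of existential pebble games.
In \emph{Proc. CSL}, 2003.

\bibitem[LP82]{LP82}
H.~R. Lewis and C.~H. Papadimitriou. Symmetric space-bounded computation.
\emph{Theoretical Computer Science}, 19, 1982.

\bibitem[MM82]{MM82}
E.~W. Mayr and A.~R. Meyer. The complexity of the word problems for commutative
semigroups and polynomial ideals. \emph{Advances in Mathematics}, 46, 1982.

\bibitem[PW15]{PW15}
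D.~Pr\r{u}\v{s}a and T.~Werner. Universality of the local marginal polytope.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 37, 2015.

\bibitem[R65]{R65}
L.~R\'edei. \emph{The Theory of Finitely Generated Commutative Semigroups}.
Pergamon Press, 1965.

\bibitem[R78]{R78}
C.~Rackoff. The covering and boundedness problems for vector addition systems.
\emph{Theoretical Computer Science}, 6, 1978.

\bibitem[S86]{S86}
A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\end{thebibliography}

\end{document}
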